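\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\beta^*}
\newcommand{\bmin}{\beta^*_{min}}
\newcommand{\ub}{\underline{\beta}}

\title{Optimal selection consistency of a Lasso-based procedure for misspecified high-dimensional binary models and regressors with possibly infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery of the support of a $k$-sparse risk minimizer in a misspecified binary model with $p$ random predictors and a convex Lipschitz loss. Each predictor is only required to have a bounded moment of some order $q>1$. We construct a procedure, made of constrained Lasso fits, which recovers the support with probability $1-\alpha$ once the smallest active coefficient exceeds a multiple of
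$\sqrt{k}\,(\log(1/\alpha)/n)^{\gamma}+(\log p/n)^{\gamma}$, where $\gamma=\min\{1-1/q,1/2\}$. Contamination at level $\eta$ adds the term $\sqrt k\,\eta^{1-1/q}$. A lower bound matches all three terms up to a constant factor. For $q\le2$ it covers the logistic, hinge and Huber losses, and for $q>2$ it covers losses that are affine near zero, such as the hinge loss.
\end{abstract}

\section{Introduction}

Let $(X,Y)\in\R^p\times\{0,1\}$ have distribution $P$. Both $P$ and $p\ge2$ may change with the sample size $n$. Throughout, the loss $\rho(\cdot,y)$ is convex and $L$-Lipschitz for $y=0,1$, and the risk
\[
R(b)=E_P\,\rho(b^TX,Y)
\]
has a unique minimizer $\bs$. No model for $P(Y=1|X)$ is assumed. Put
\[
s^*=\{m:\bs_m\ne0\},\qquad \bmin=\min_{m\in s^*}|\bs_m|,
\]
and let $k\ge1$ be an upper bound for $|s^*|$. The problem is to identify $s^*$.

\citet[Corollary 4]{KM} proved that this can be done by their SS procedure, which orders the predictors by the Lasso and then minimizes an information criterion. They assume subgaussian predictors, two margin conditions, and that the Lasso selects at most $k$ predictors with probability tending to one. Their conditions on the tuning parameters require
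\begin{equation}\label{KMcond}
k\sqrt{\log p/n}=o(\min\{\bmin,1\}).
\end{equation}

We replace subgaussianity by the condition
\begin{equation}\label{mom}
\max_{m\le p}E_P|X_m|^q\le\sigma^q\qquad\text{for some }q>1.
\end{equation}
It allows infinite variances and involves only the marginal distributions. We also allow contamination. The observations $(X_i,Y_i)$, $i=1,\dots,n$, are iid from a distribution $Q$ such that
\begin{equation}\label{tv}
\sup_{\mathcal E}|Q(\mathcal E)-P(\mathcal E)|\le\eta ,
\end{equation}
and $\eta=0$ is the usual setting. We show that, under one margin condition with fixed constants, the signal needed to recover $s^*$ with probability $1-\alpha$ is of order
\begin{equation}\label{Gamma}
\Gamma_n=\sqrt k\Big(\frac{\log(1/\alpha)}{n}\Big)^{\gamma}+\Big(\frac{\log p}{n}\Big)^{\gamma}+\sqrt k\,\eta^{1-1/q},
\qquad\gamma=\min\Big\{1-\frac1q,\frac12\Big\}.
\end{equation}
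The upper bound holds for every convex Lipschitz loss. The lower bound holds for the usual classification losses when $q\le2$, and for those that are affine near zero when $q>2$. For subgaussian predictors, the signal level $k\sqrt{\log p/n}$ in (\ref{KMcond}) drops to $\sqrt{(k+\log p)/n}$, and this cannot be improved. No assumption on the size of the Lasso support is made. The procedure differs from SS, because the ordinary Lasso can be inconsistent under (\ref{mom}) (Remark \ref{rem:lasso}).

The closest later result on SS is Theorem 4 of \citet{Pok}. It treats convex losses and fixed designs, and its conditions require $\bmin$ of order at least $|s^*|\sqrt{(|s^*|+\log p)/n}$. In correctly specified smooth models the level $\sqrt{\log p/n}$ can be reached under further conditions on the design, see \citet{LW}. Theorem \ref{th:lower} shows that it cannot be reached under our assumptions.

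Work on heavy-tailed predictors has concentrated on estimation. \citet{ZZ} clip the predictors, \citet{CLL} apply the median of means to Lipschitz losses, and \citet{LLC}, \citet{MG} and \citet{ZZZW} use robust gradients. The heavy-tail bounds of \citet{LLC} and \citet{MG} are stated under fourth moments. They give $l_2$ error of order $\sqrt{k\log p/n}$, with an added $\sqrt{k\eta}$ for outliers in the second paper, and hence selection by thresholding at that level. We know of no published result that identifies the selection threshold under (\ref{mom}).

Several of our ingredients are known. Minimizing the $l_1$ norm over a confidence set is the principle of \citet{CT}. Restarts with a shrinking radius are used by \citet{ANW} and \citet{JKT}. Releasing large coefficients from the $l_1$ penalty is the idea of multi-stage relaxation \citep{Zhang}. The clipping levels are those of truncated means \citep{BCL}. Our lower bounds use rare atoms as in \citet{DLLO} and indistinguishable contaminations as in \citet{CGR}.

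Two further steps give the exact rate. First, clipping the predictors changes the risk by an amount that can be proportional to $\|\bs\|_1$. We therefore clip only in the increment $X^T(b-c)$ from a preliminary estimate $c$, which is an analogue for function values of robust gradient estimation. Second, $c$ has to be independent of the observation to which it is applied. A separate subsample for each round would multiply $\log p$ by the number of rounds. We instead apply cross-fitting \citep{Chern} recursively, so that each round of refinement uses at least a quarter of the data.

Section 2 collects definitions and probability inequalities. Section 3 bounds the error of a preliminary estimator (Theorem \ref{th:pilot}). Section 4 contains the selection procedure and the main result (Theorem \ref{th:main}). Section 5 gives the lower bound (Theorem \ref{th:lower}).

\section{Definitions and auxiliary results}

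Write $W(b)=R(b)-R(\bs)$. For a set $A$ of indices, $b_A$ is $b$ with the coordinates outside $A$ set to zero. We use the following weak margin condition.
\begin{itemize}
\item[(WM)] There are $\theta,r>0$ such that $W(b)\ge\theta\|b-\bs\|_2^2$ whenever $\|b\|_1\le\|\bs\|_1$ and $\|b-\bs\|_2\le r$.
\end{itemize}
Let $\|b\|_1\le\|\bs\|_1$ and $\Delta=b-\bs$. Then $\|\Delta_{s^{*c}}\|_1\le\|\Delta_{s^*}\|_1$. This, (WM) and convexity of $W$ give
\begin{equation}\label{cone}
\|\Delta\|_1\le2\sqrt k\|\Delta\|_2,\qquad W(b)\ge\theta\|\Delta\|_2\min\{\|\Delta\|_2,r\}.
\end{equation}
If $\rho\ge0$, the choice $b=0$ yields
\begin{equation}\label{norm}
\|\bs\|_2\le\max\{r,\ \max_y\rho(0,y)/(\theta r)\}.
\end{equation}

Condition (MC) of \citet{KM} asks that $W(\bs+\Delta)\ge\vartheta\Delta^TH\Delta/2$ when $\|\Delta\|_1\le\delta$ and $\|\Delta_{s^{*c}}\|_1\le(3+\varepsilon)\|\Delta_{s^*}\|_1$. Let $\kappa_H$ be the infimum of $\Delta^TH\Delta/\|\Delta\|_2^2$ over this cone. Then (MC) implies (WM) with $\theta=\vartheta\kappa_H/2$ and $r=\delta/(2\sqrt k)$.

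For a convex function $F$ on $\R^p$, a compact convex set $K$ and $\epsilon>0$, define the constrained Lasso
\[
\Lambda(F,K,\epsilon)=\arg\min\{\|b\|_1:\ b\in K,\ F(b)\le\min_KF+\epsilon\}.
\]
Ties are broken by the smallest Euclidean norm.

\begin{lemma}\label{lem:basic}
Assume (WM). Suppose that $\bs\in K$, that $8\epsilon\le\theta d\min\{d,r\}$ for some $d>0$, and that
\begin{equation}\label{approx}
\sup_{b\in K}|F(b)-F(\bs)-W(b)|\le\epsilon .
\end{equation}
Then $\hat b=\Lambda(F,K,\epsilon)$ satisfies $\|\hat b\|_1\le\|\bs\|_1$ and $\|\hat b-\bs\|_2\le d/2$.
\end{lemma}

\begin{proof}
Since $W\ge0$, (\ref{approx}) gives $F(\bs)\le\min_KF+\epsilon$. So $\bs$ is feasible and $\|\hat b\|_1\le\|\bs\|_1$. Also $W(\hat b)\le F(\hat b)-F(\bs)+\epsilon\le2\epsilon$. If $\|\hat b-\bs\|_2>d/2$, then (\ref{cone}) gives $W(\hat b)>\theta d\min\{d,r\}/4\ge2\epsilon$, a contradiction.
\end{proof}

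For $t>0$ put
\[
M(t)=\sigma(t+\eta)^{-1/q},\qquad\psi(t)=\sigma\{(t+\eta)^{1-1/q}+\sqrt t\}.
\]
The function $M$ decreases, $\psi$ increases, and $\psi(at)\le a\psi(t)$ for $a\ge1$. Clipping a number at level $M$ means projecting it on $[-M,M]$. If $\tilde X_m$ is $X_m$ clipped at $M(t)$, then
\begin{equation}\label{clip}
E_P|X_m-\tilde X_m|\le\psi(t),\qquad(t+\eta)M(t)\le\psi(t),\qquad tE_Q\tilde X_m^2\le\psi(t)^2 .
\end{equation}
To see this, write $M=M(t)$. The first two bounds follow from $E_P|X_m-\tilde X_m|\le\sigma^qM^{1-q}=(t+\eta)M$. Next, $E_P\tilde X_m^2$ is at most $\sigma^2$ if $q\ge2$, and at most $\sigma^qM^{2-q}=(t+\eta)M^2$ if $q<2$. Passing to $Q$ adds at most $\eta M^2$. Hence $tE_Q\tilde X_m^2\le t\sigma^2+(t+\eta)^2M^2\le\psi(t)^2$.

Given $t_1\le t_0$ and a set $A$, let $X^A$ be $X$ with the coordinates in $A$ clipped at $M(t_1)$ and the others at $M(t_0)$.

\begin{lemma}\label{lem:emp}
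Assume (\ref{mom}) and (\ref{tv}). Fix $A$, $\zeta>0$ and a measurable function $\xi=\xi(X)$. Put
\begin{gather*}
h_\Delta(X,Y)=\rho(X^T\bs+\xi+\Delta^TX^A,Y)-\rho(X^T\bs+\xi,Y),\\
D=\{\Delta:\ \psi(t_1)\sqrt{|A|}\,\|\Delta_A\|_2+\psi(t_0)\|\Delta_{A^c}\|_1\le\zeta\}.
\end{gather*}
If $1\le x\le Nt_1$ and $\log(2p)\le Nt_0$, then with probability at least $1-e^{-x}$
\[
\sup_{\Delta\in D}\Big|\frac1N\sum_{i=1}^Nh_\Delta(X_i,Y_i)-W(\bs+\Delta)\Big|\le24L\zeta+2LE_P|\xi| .
\]
\end{lemma}

\begin{proof}
For $\Delta\in D$ we have $\psi(t_1)\|\Delta_A\|_1+\psi(t_0)\|\Delta_{A^c}\|_1\le\zeta$. Also $|h_\Delta|\le L|\Delta^TX^A|$ and $x/N\le t_1\le t_0$. Thus (\ref{clip}) and the Minkowski inequality give
\begin{equation}\label{env}
(x/N+\eta)\|h_\Delta\|_\infty\le L\zeta,\qquad\sqrt{xE_Qh_\Delta^2/N}\le L\zeta .
\end{equation}
Moreover,
\begin{align}
|E_Qh_\Delta-W(\bs+\Delta)|&\le2\eta\|h_\Delta\|_\infty+LE_P|\Delta^T(X-X^A)|+2LE_P|\xi|\nonumber\\
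&\le3L\zeta+2LE_P|\xi|.\label{bias}
\end{align}

Let $S=\sup_D|N^{-1}\sum_ih_\Delta(X_i,Y_i)-E_Qh_\Delta|$, and let $g=N^{-1}\sum_i\varepsilon_iX_i^A$ with independent Rademacher signs $\varepsilon_i$. Symmetrization and contraction \citep[Theorem 4.12]{LT} give $ES\le4LE\sup_D|g^T\Delta|$. By (\ref{clip}) and $Nt_1\ge1$, we have $E\|g_A\|_2\le\sqrt{|A|}\psi(t_1)$.

Put $y=t_0/\psi(t_0)$, so that $yM(t_0)\le1$. Since $\cosh z\le1+z^2$ for $|z|\le1$, every $m\notin A$ satisfies
\[
E\exp(\pm Nyg_m)\le\exp\big(Ny^2E_Q(X^A_m)^2\big)\le\exp(Nt_0).
\]
Hence $E\|g_{A^c}\|_\infty\le(\log(2p)+Nt_0)/(Ny)\le2\psi(t_0)$. On $D$,
\[
|g^T\Delta|\le\zeta\max\{G_1,G_0\},\qquad G_1=\frac{\|g_A\|_2}{\sqrt{|A|}\psi(t_1)},\quad G_0=\frac{\|g_{A^c}\|_\infty}{\psi(t_0)},
\]
where $G_1=0$ if $A$ is empty. Therefore $ES\le4L\zeta(EG_1+EG_0)\le12L\zeta$.

For functions with $|h|\le U$ and $Eh^2\le v^2$, the inequality of \citet{Bous} gives, with probability at least $1-e^{-x}$,
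\[
S\le ES+\sqrt{2x(v^2+4U\,ES)/N}+2Ux/(3N).
\]
By (\ref{env}) the right side is at most $(12+\sqrt{98}+1)L\zeta$. It remains to combine this with (\ref{bias}). Take $U=\sup_D\|h_\Delta\|_\infty$ and write $Ux/N=zL\zeta$. Then $0\le z\le1$ and $\eta U\le(1-z)L\zeta$ by (\ref{env}). So the sum of $S$ and the first two terms on the right of the first line of (\ref{bias}) is at most
\[
\big(12+\sqrt{2+96z}+2z/3+2(1-z)+1\big)L\zeta .
\]
This increases in $z$ on $[0,1]$ and is less than $24L\zeta$ at $z=1$.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $V_1,\dots,V_N$ be iid vectors in $[0,U]^l$ whose coordinates have means at most $\mu$. Then with probability at least $1-4e^{-x}$
\[
\Big\|\sum_iV_i\Big\|_2\le\sqrt l\,(2N\mu+Ux).
\]
\end{lemma}

\begin{proof}
Put $y_m=(\sum_iV_{im}-2N\mu)_+/U$. Since $e^z\le1+2z$ on $[0,1]$, we have $Ee^{y_m}\le2$. The function $z\mapsto\cosh\sqrt z$ is convex, so $E\cosh(\|y\|_2/\sqrt l)\le l^{-1}\sum_mE\cosh y_m\le2$. The Markov inequality gives $\|y\|_2\le\sqrt l\,x$ with the stated probability.
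\end{proof}

\section{Properties of the recentred Lasso for a general loss function and heavy-tailed predictors}

From now on fix a confidence parameter $u\ge1$ and put $\ell=u+\log p$. Let $B\ge\|\bs\|_2$. This bound enters only through its logarithm, and (\ref{norm}) supplies one for nonnegative losses. All splits of the sample are made by index, without looking at the data.

For a set $T$ of $N$ observations and an accuracy $\bar d>0$, the recentred Lasso $\tilde\beta(T,\bar d)$ is computed as follows.
\begin{enumerate}
\item Put $I=\max\{0,\lceil\log_2(B/\bar d)\rceil\}$ and $c_I=0$. Take disjoint blocks $T_1,\dots,T_I\subseteq T$ with $|T_j|=\lfloor N/(j(j+1))\rfloor$.
\item For $j=I,\dots,1$ put $d=2^j\bar d$, $t=24j^3\ell/N$ and $\zeta=4\sqrt k\,d\,\psi(t)$. Let $\tilde X_i$ be $X_i$ with all coordinates clipped at $M(t)$. Set $c_{j-1}=\Lambda(F,K,40L\zeta)$, where
\[
F(b)=\frac1{|T_j|}\sum_{i\in T_j}\rho\big(c_j^TX_i+(b-c_j)^T\tilde X_i,Y_i\big),\quad K=\{b:\|b-c_j\|_1\le2\sqrt k\,d\}.
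\]
If $T_j$ is empty, take $F=0$.
\item Return $c_0$.
\end{enumerate}

\begin{theorem}\label{th:pilot}
Assume (\ref{mom}), (\ref{tv}) and (WM). There is an absolute constant $C$ such that
\[
CL\sqrt k\,\psi(\ell/N)\le\theta\min\{\bar d,\ r/(1+I)^3\}
\]
implies $\|\tilde\beta(T,\bar d)-\bs\|_2\le\bar d$ with probability at least $1-e^{-5\ell}$.
\end{theorem}

\begin{proof}
We show by induction that $\|c_j\|_1\le\|\bs\|_1$ and $\|c_j-\bs\|_2\le2^j\bar d$. This holds for $j=I$. Condition on the blocks used before step $j$ and suppose that it holds for $c_j$. By (\ref{cone}), $\bs\in K$. Hence $\psi(t)\|b-\bs\|_1\le\zeta$ on $K$.

If $T_j$ is nonempty, then $|T_j|\ge N/(4j^2)$, so $|T_j|t\ge6j\ell$. Apply Lemma \ref{lem:emp} with $A=\emptyset$, $t_1=t_0=t$, $x=6j\ell$ and $\xi=(c_j-\bs)^T(X-\tilde X)$. Here $E_P|\xi|\le\zeta/2$, and the average of $h_{b-\bs}$ equals $F(b)-F(\bs)$. So (\ref{approx}) holds with $\epsilon=40L\zeta$, except with probability $e^{-6j\ell}$. If $T_j$ is empty, then $t\ge1$ and $\psi(t)\ge\sigma$. In that case (\ref{approx}) follows from $W(b)\le L\sigma\|b-\bs\|_1\le L\zeta$.

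We have $\psi(t)\le24j^3\psi(\ell/N)$ and $j^3\le\min\{4\cdot2^j,I^3\}$. For large $C$ the assumption therefore gives $8\epsilon\le\theta d\min\{d,r\}$, and Lemma \ref{lem:basic} completes the step. Finally, $\sum_{j\ge1}e^{-6j\ell}\le e^{-5\ell}$.
\end{proof}

\begin{remark}\label{rem:lasso}
The ordinary Lasso has no such property, even for $q=2$. Take the hinge loss, $p=n^5$ and $X=(2Y-1)Z$, where $Z$ has independent coordinates. Let $Z_1\sim N(1,1)$. For $m>1$ let $Z_m$ be a standard normal variable plus an independent spike, equal to each of $\pm n^2$ with probability $n^{-4}/2$ and to zero otherwise. By Lemma \ref{lem:gauss}(a) below and the Jensen inequality, $\bs=(a,0,\dots,0)^T$ with a constant $a>0$, and (WM) holds with fixed constants. With probability tending to one, every row has a column whose only spike lies in that row. Coefficients $\pm2n^{-2}$ on $n$ such columns then give zero empirical risk, again with probability tending to one. So the Lasso has $l_1$ norm at most $2/n$ for every positive penalty.
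\end{remark}

\section{Selection consistency of CL procedure}

Put
\[
\lambda=\psi(\ell/n),\qquad\kappa=\sqrt k\,\psi(u/n)+\lambda,
\]
and let $J\ge0$ be the least integer with $2^J\kappa\ge\sqrt k\lambda$. Theorem \ref{th:pilot} gives an error of order $\sqrt k\lambda$, and we shall halve it $J$ times. If $J\ge1$, then $2^J\kappa<2\sqrt k\lambda$. Since $\kappa\ge\lambda$ and $\kappa\ge\sqrt k\psi(u/n)\ge\sqrt k\lambda u/\ell$, we get
\begin{equation}\label{J}
2^J\kappa\le2\sqrt k\lambda,\qquad2^J\le2\sqrt k,\qquad2^Ju\le2\ell .
\end{equation}
These inequalities also hold for $J=0$.

The CL (Cross-fitted Lasso) procedure with threshold $\tau>0$ defines estimators $\hat\beta_j(T)$ recursively.
\begin{enumerate}
\item Put $\hat\beta_J(T)=\tilde\beta(T,2^J\tau)$.
\item To compute $\hat\beta_{j-1}(T)$ for $1\le j\le J$, split $T$ into $(j+1)^2$ folds $T_f$ whose sizes differ by at most one. For each fold put
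\[
c_f=\hat\beta_j(T\setminus T_f),\qquad A_f=\{m:|c_{f,m}|>\tau\},\qquad a_f=(c_f)_{A_f}.
\]
\item Put $d=2^j\tau$, $t_1=20j^2(j+1)^2u/n$, $t_0=t_1+4\ell/n$ and
\[
\zeta=2\sqrt k\,d\,\psi(t_1)+2^{j+2}d\,\psi(t_0).
\]
Set $\hat\beta_{j-1}(T)=\Lambda(F,K,40L\zeta)$, where
\begin{gather*}
F(b)=\frac1{|T|}\sum_f\sum_{i\in T_f}\rho\big(a_f^TX_i+(b-a_f)^TX_i^{A_f},Y_i\big),\\
K=\{b:\ \|b-c_1\|_2\le d,\ \|b_{A_1^c}\|_1\le2^{j+1}d\}.
\end{gather*}
\item Return $\hat\beta=\hat\beta_0(\{1,\dots,n\})$ and the set $\hat s^*$ of its coordinates that exceed $\tau$ in absolute value.
\end{enumerate}
Let $I=\max\{0,\lceil\log_2(B/(2^J\tau))\rceil\}$. The recursion calls the recentred Lasso $((J+1)!)^2$ times, and $2^J\le2+2\log p$ by (\ref{J}). The procedure therefore solves $(1+I)p^{o(1)}$ convex programs in $p$ variables.

\begin{theorem}\label{th:main}
Assume (\ref{mom}), (\ref{tv}), (WM) and $n\ge4k$. There is an absolute constant $C$ such that, if
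\begin{equation}\label{maincond}
\frac{CL\kappa}{\theta}\le\tau<\frac{\bmin}{2}\qquad\text{and}\qquad CL(1+I)^3\sqrt k\,\lambda\le\theta r,
\end{equation}
then with probability at least $1-3e^{-u}$ we have $\|\hat\beta-\bs\|_2\le\tau$ and $\hat s^*=s^*$.
\end{theorem}

\begin{proof}
Since $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$ and $J\le k\le n/4$, every set $T$ in the recursion has $|T|\ge n/2-J\ge n/4$. All these sets are deterministic. We show that with the stated probability
\begin{equation}\label{inv}
\|\hat\beta_j(T)-\bs\|_2\le2^j\tau
\end{equation}
for every call in the recursion. In Steps 1--4 we fix one computation of $\hat\beta_{j-1}(T)$ and put $x=5j^2u$. Then
\begin{equation}\label{folds}
(j+1)^2x\le|T|\,t_1 .
\end{equation}

\emph{Step 1. The preliminary estimates.} Suppose that $\|c_f-\bs\|_2\le d$. As $\bmin>2\tau$, every $m$ in the symmetric difference $A_f\triangle s^*$ has $|c_{f,m}-\bs_m|>\tau$. For $m\in s^*\setminus A_f$ we also have $|\bs_m|\le2|c_{f,m}-\bs_m|$. With the Cauchy--Schwarz inequality and (\ref{J}) this gives
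\begin{equation}\label{sets}
|A_f\triangle s^*|\le4^j,\qquad|A_f|\le5k,\qquad\|\bs_{A_f^c}\|_1\le2^{j+1}d .
\end{equation}
Taking $f=1$ shows that $\bs\in K$. For $b\in K$ and $\Delta=b-\bs$ we then have
\begin{equation}\label{Delta}
\|\Delta\|_2\le2d,\qquad\|\Delta_{s^{*c}}\|_1\le\|b_{A_1^c}\|_1+2^j\|\Delta\|_2\le2^{j+2}d .
\end{equation}
Consequently $|\Delta^TX^{s^*}|\le U$, where
\[
U=2\sqrt k\,dM(t_1)+2^{j+2}dM(t_0),\qquad(t_1+\eta)U\le\zeta .
\]

\emph{Step 2. An oracle process.} Let
\[
h_\Delta(X,Y)=\rho(X^T\bs+\Delta^TX^{s^*},Y)-\rho(X^T\bs,Y).
\]
These functions do not involve the $c_f$, so all folds can be pooled. Apply Lemma \ref{lem:emp} to $T$ with $A=s^*$ and $\xi=0$. Except with probability $e^{-x}$, all $\Delta$ satisfying (\ref{Delta}) obey
\begin{equation}\label{oracle}
\Big|\frac1{|T|}\sum_{i\in T}h_\Delta(X_i,Y_i)-W(\bs+\Delta)\Big|\le24L\zeta .
\end{equation}

\emph{Step 3. Comparison with the oracle.} For $i\in T_f$ put
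\[
\xi_i=(a_f-\bs)^T(X_i-X_i^{A_f}),\qquad V_{im}=|X_{im}^{A_f}-X_{im}^{s^*}| .
\]
The $i$th summand of $F(b)-F(\bs)$ is
\[
\rho(X_i^T\bs+\xi_i+\Delta^TX_i^{A_f},Y_i)-\rho(X_i^T\bs+\xi_i,Y_i).
\]
Replace $X_i^{A_f}$ by $X_i^{s^*}$, and then $\xi_i$ by $0$. The second change is bounded both by $2L|\xi_i|$ and by $2L|\Delta^TX_i^{s^*}|$. So the summand differs from $h_\Delta(X_i,Y_i)$ by at most
\begin{equation}\label{diff}
L\sum_mV_{im}|\Delta_m|+2L\min\{|\xi_i|,U\}.
\end{equation}

Fix $f$ and condition on the observations in $T\setminus T_f$. They determine $c_f$ and are independent of those in $T_f$. Suppose that $\|c_f-\bs\|_2\le d$. By (\ref{clip}) and (\ref{sets}),
\[
E_P|\xi_i|\le\sqrt{5k}\,d\,\psi(t_1)+2^{j+1}d\,\psi(t_0)\le2\zeta,
\]
so $E_Q\min\{|\xi_i|,U\}\le2\zeta+\eta U\le3\zeta$. The vector $V_i$ vanishes outside $A_f\triangle s^*$. Its coordinates are at most $\min\{M(t_1),(|X_{im}|-M(t_0))_+\}$, so $E_QV_{im}\le\psi(t_0)+\eta M(t_1)\le2\psi(t_0)$. Two applications of Lemma \ref{lem:pos} give
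\begin{equation}\label{foldbd}
\begin{split}
\sum_{i\in T_f}\min\{|\xi_i|,U\}&\le6|T_f|\zeta+Ux,\\
\Big\|\sum_{i\in T_f}V_i\Big\|_2&\le2^j\{4|T_f|\psi(t_0)+M(t_1)x\}.
\end{split}
\end{equation}
More precisely, the event that $\|c_f-\bs\|_2\le d$ and (\ref{foldbd}) fails has probability at most $8e^{-x}$. These events will be combined by a union bound, so their dependence does not matter.

\emph{Step 4. Halving the error.} Suppose that $\|c_f-\bs\|_2\le d$ and (\ref{foldbd}) hold for every $f$, and that (\ref{oracle}) holds. Sum (\ref{foldbd}) over the folds and use (\ref{folds}), (\ref{Delta}) and $2^j\le2\sqrt k$. The average of (\ref{diff}) over $T$ is then at most
\[
2^{j+1}Ld\{4\psi(t_0)+\psi(t_1)\}+2L(6\zeta+Ut_1)\le2L\zeta+14L\zeta .
\]
Together with (\ref{oracle}) this proves (\ref{approx}) with $\epsilon=40L\zeta$.

For an absolute constant $C'$ we have $t_1\le C'2^ju/n$, and hence $t_0\le(2C'+4)\ell/n$ by (\ref{J}). So $\zeta\le C''d\,2^j\kappa$ with $C''$ absolute. By (\ref{maincond}) and (\ref{J}),
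\[
CL2^j\kappa\le\theta d,\qquad CL2^j\kappa\le2\theta r .
\]
For large $C$ this gives $8\epsilon\le\theta d\min\{d,r\}$. Lemma \ref{lem:basic} now yields (\ref{inv}) for $\hat\beta_{j-1}(T)$.

\emph{Step 5. Union bound.} For the calls of $\hat\beta_J$ we have $\psi(\ell/|T|)\le4\lambda$ and $\theta2^J\tau\ge CL\sqrt k\lambda$, so Theorem \ref{th:pilot} applies. Their number is $((J+1)!)^2\le\exp(2^{J+1})\le e^{4\ell}$. Thus all of them satisfy (\ref{inv}), except with probability $e^{-\ell}\le e^{-u}$.

The computations of $\hat\beta_{j-1}$ involve $((j+1)!)^2\le e^{2j^2}$ folds in total. The exceptional events of Steps 2 and 3 therefore have total probability at most
\[
\sum_{j\ge1}9e^{2j^2-5j^2u}\le9\sum_{j\ge1}e^{-3ju}\le2e^{-u}.
\]
Outside all these events, (\ref{inv}) follows by induction from $j=J$ down to $j=0$. Finally, $\|\hat\beta-\bs\|_2\le\tau<\bmin/2$ implies $\hat s^*=s^*$.
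\end{proof}

Fix the loss and the constants $q,\sigma,\theta,r$. Let $\mathcal P(k,\ub)$ be the class of distributions $P$ that satisfy (\ref{mom}), (WM), $|s^*|\le k$ and $\bmin\ge\ub$.

\begin{corollary}\label{cor:upper}
Let $\rho\ge0$, $0<\alpha\le1/8$, and let $B$ be the right side of (\ref{norm}). There is $C_1$, depending only on $L,\sigma,\theta,r,B$, with the following property. If $C_1\Gamma_n\le\ub\le B/\sqrt k$, then CL with $u=\log(3/\alpha)$ and $\tau=\ub/3$ satisfies $Q^n(\hat s^*\ne s^*)\le\alpha$ for all $P\in\mathcal P(k,\ub)$ and all $Q$ obeying (\ref{tv}).
\end{corollary}

\begin{proof}
For large $C_1$, the bound $\Gamma_n\le B/C_1$ forces $n\ge4k$ and $\ell\le n$. For $t\le1$ we have $\psi(t)\le\sigma(2t^\gamma+\eta^{1-1/q})$, so $\kappa\le C'\sigma\Gamma_n$. This gives the first condition in (\ref{maincond}). Next, $(1+I)^3\le C'\max\{1,B/(2^J\tau)\}$, while $\sqrt k\lambda\le B\kappa/\ub$ and $\sqrt k\lambda/(2^J\tau)\le3\kappa/\ub$. Hence $(1+I)^3\sqrt k\lambda\le3C'B\kappa/\ub$, which gives the second condition.
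\end{proof}

The restriction $\ub\le B/\sqrt k$ is natural. By (\ref{norm}), it holds whenever the class contains a distribution with $k$ active predictors.

We now return to the margin condition of \citet{KM}.

\begin{corollary}\label{cor:KM}
Let $\eta=0$ and let the loss be fixed and bounded below. Assume (\ref{mom}) and (MC) with fixed constants, and $\liminf\kappa_H>0$. Then CL with suitable $u,\tau,B$ satisfies $P(\hat s^*=s^*)\to1$ in each of the following cases:
\begin{enumerate}
\item $k(\log p/n)^\gamma\log^3n\to0$ and $\{\sqrt k+(\log p)^\gamma\}n^{-\gamma}=o(\bmin)$;
\item $q=2$, $\|\bs\|_2=O(1)$ and (\ref{KMcond}) holds.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (WM) holds with a fixed $\theta$ and $r=\delta/(2\sqrt k)$. In both cases $k=o(n)$. Take $\tau=\min\{\bmin,1\}/3$, and let $u\to\infty$ slowly enough. We must check that $\kappa=o(\tau)$ and $(1+I)^3k\lambda\to0$.

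In case 1, (\ref{norm}) applied to the loss minus its infimum allows $B=O(\sqrt k)$. So $I=O(\log n)$, and both conditions follow. In case 2 take $B=O(1)$ and put $z=k\sqrt{\log p/n}$, so that $z=o(\tau)$. Then $I=O(\log(1/z))$, and both $\kappa$ and $k\lambda$ are $O(z\sqrt u)$. Since $z\log^3(1/z)\to0$, both conditions hold again.
\end{proof}

\begin{remark}
For losses bounded below, the assumptions of \citet[Corollary 4]{KM} imply those of case 2. Indeed, their second margin condition gives quadratic growth in a fixed ball of vectors supported on $s^*$, so $\|\bs\|_2=O(1)$ as in (\ref{norm}). Their application to a semiparametric model with index $\beta$ also carries over: whenever $\bs$ is a nonzero multiple of $\beta$, as under the conditions of \citet{LD}, CL recovers the support of $\beta$.
\end{remark}

\begin{remark}
Suppose instead that an adversary sees a sample from $P$ and replaces $o$ observations. Split the data into $G=\lceil4o+15\log(1/\alpha)\rceil$ groups of size $\lfloor n/G\rfloor$. Run CL on each with $u=4$ and $\eta=0$, and return the most frequent set. If the assumptions of Theorem \ref{th:main} hold for this group size, the Hoeffding inequality shows that at most $G/4$ runs on the clean data fail, with probability at least $1-\alpha$. Fewer than $G/4$ groups are altered, so the vote returns $s^*$. For $q\le2$ and $k\ge\log p$, the required signal is of order (\ref{Gamma}) with $\eta=o/n$.
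\end{remark}

\section{Lower bound for an arbitrary selection procedure}

In this section $\rho(t,y)=\phi((2y-1)t)$, where $\phi\ge0$ is convex, $L$-Lipschitz and differentiable at $0$ with $\phi'(0)<0$. This includes the logistic and hinge losses, and the Huber loss with labels $\pm1$. The hinge loss and the Huber loss with parameter below one are affine near $0$.

For a unit vector $w\in\R^p$, $p\ge3$, put $f_w(b)=E\phi(b^TZ)$, where $Z\sim N(w,I_p)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:gauss}
There are $a,\mu>0$ and $0<r_0\le a/4$, depending only on $\phi$, for which the following hold.

(a) $f_w$ is minimized at $aw$. The eigenvalues of its Hessian lie in $[\mu,1/\mu]$ when $\|b-aw\|_2\le2r_0$.

(b) Let $v\perp w$ be a unit vector, let $\Pi$ be the orthogonal projection on the span of $w$ and $v$, and let $0<\delta\le\mu r_0/(12L)$. Let $g$ be convex with $g(b)\ge g(\Pi b)$ for all $b$. Suppose that on the disc
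\[
\{xw+yv:\ (x-a)^2+y^2\le(12L\delta/\mu)^2\}
\]
the function $g$ is $3L\delta$-Lipschitz and its difference quotients in $y$ are at most $\phi'(0)\delta$. Then $f_w+g$ has a unique minimizer. It is a point $xw+yv$ of the disc with $y\ge\mu|\phi'(0)|\delta$.
\end{lemma}

\begin{theorem}\label{th:lower}
Let $q>1$. If $q>2$, assume also that $\phi$ is affine near $0$. There are $\sigma,\theta,r,c>0$, depending only on $\phi$ and $q$, such that the following holds. If $3\le k\le p$, $0<\alpha\le1/8$ and $0<\ub\le c\min\{\Gamma_n,k^{-1/2}\}$, then every selection rule $\hat s$ satisfies
\[
Q^n(\hat s\ne s^*)>\alpha
\]
for some $P\in\mathcal P(k,\ub)$ and some $Q$ obeying (\ref{tv}).
\end{theorem}

\begin{proof}
Let $Y$ be a fair coin independent of a vector $Z$, and let $X=(2Y-1)Z$. Then $R(b)=E\phi(b^TZ)$. Put $\delta=\ub/(\mu|\phi'(0)|)$, and write $e_m$ for the coordinate vectors. The constant $c$ is taken small enough for the finitely many requirements below.

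Some term of $\Gamma_n$ is at least $\ub/(3c)$. If $p\le16$, the second term is smaller than the first, so we may assume $p\ge17$ when treating the second term. For $q\le2$, construction 1 handles the first and third terms, and construction 3 the second. For $q>2$, the three terms are handled by constructions 2, 4 and 1, in this order.

In constructions 1 and 2 let $l=2\lfloor(k-1)/2\rfloor\ge k/2$. Let $w,v$ be orthogonal vectors with entries $\pm l^{-1/2}$ in the first $l$ coordinates and zeros elsewhere. We specify the law of a vector $Z'$ and put $Z=Z'-Z'_{l+1}v$. Then $b^TZ=(b-(v^Tb)e_{l+1})^TZ'$. So if $xw+yv$ minimizes $E\phi(b^TZ')$, then
\begin{equation}\label{readout}
\bs=xw+yv+ye_{l+1}.
\end{equation}
When $(x,y)$ is within $r_0$ of $(a,0)$, the first $l$ coordinates of $\bs$ are at least $a/(2\sqrt k)\ge\ub$ in absolute value. Thus $y=0$ and $y\ge\ub$ give two different supports, both of size at most $k$ and with $\bmin\ge\ub$.

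\emph{1) A rare atom.} Define $\pi\le1/2$ by $\sqrt l\,\pi^{1-1/q}=\delta$. Under $P_0$ let $Z'\sim N(w,I_p)$, so that $y=0$. Under $P_1$ replace $Z'$, with probability $\pi$, by $(\delta/\pi)(v-w)$. Then $E\phi(b^TZ')=(1-\pi)(f_w+g)(b)$, where
\[
g(b)=\frac{\pi}{1-\pi}\,\phi\Big(\frac\delta\pi\,b^T(v-w)\Big).
\]
On the disc of Lemma \ref{lem:gauss} the argument of $\phi$ is negative. So part (b) applies and gives $y\ge\ub$. The entries of the atom are at most $2\pi^{-1/q}$ in absolute value, so it adds at most $2^q$ to each $q$th moment.

If $\ub\le3c\sqrt k\,\eta^{1-1/q}$, then $\pi\le\eta$. The choice $Q=P_0$ is then allowed under both hypotheses, and the error is at least $1/2$ under one of them. If $\ub\le3c\sqrt k(\log(1/\alpha)/n)^{1-1/q}$, then $n\pi\le\log(1/\alpha)/4$. In that case $P_1^n\ge(1-\pi)^nP_0^n\ge\sqrt\alpha\,P_0^n$, so one of the two errors is at least $\sqrt\alpha/2>\alpha$.

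\emph{2) A common factor.} Let $q>2$ and $\ub\le3c\sqrt{k\log(1/\alpha)/n}$. With probability $1/2$ draw $Z'\sim N(w,I_p)$. Otherwise put $Z'=\varepsilon\sqrt l\,v$, where $\varepsilon$ is a random sign with mean $t$. Then $E\phi(b^TZ')=(f_w+g)(b)/2$ with $g(b)=E\phi(\varepsilon\sqrt l\,b^Tv)$.

For $t=0$ the Jensen inequality gives $y=0$. Now let $t=\delta/\sqrt l$. Since $\ub\le c/\sqrt k$, the argument of $\phi$ stays, on the disc, in the interval where $\phi$ is affine. There $g=\phi(0)+\phi'(0)\delta y$, so Lemma \ref{lem:gauss} gives $y\ge\ub$. The Kullback--Leibler divergence of the two sample laws satisfies $KL\le nt^2/2\le\log(1/\alpha)/4$. One of the errors is at least $e^{-KL}/4$ \citep[Theorem 2.2]{Tsy}, and $\alpha^{1/4}/4>\alpha$.

In constructions 3 and 4 we define laws $P_m$, $m=2,\dots,p$, with supports $\{1,m\}$. By the Fano inequality, for any reference law $P_0$ the largest error is at least
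\begin{equation}\label{fano}
1-\frac{n\max_mKL(P_m,P_0)+\log2}{\log(p-1)} .
\end{equation}

\emph{3) Many heavy-tailed predictors.} Let $\ub\le3c(\log p/n)^{1-1/q}$, and define $\pi\le1/2$ by $\pi^{1-1/q}=\delta$. With probability $1-\pi$ draw $Z\sim N(e_1,I_p)$. Otherwise put $Z=\pi^{-1/q}(-1,\varepsilon_2,\dots,\varepsilon_p)^T$. Under $P_0$ the $\varepsilon$'s are independent Rademacher signs. Under $P_m$ the sign $\varepsilon_m$ is fixed at $1$.

Lemma \ref{lem:gauss} applies as in construction 1, with $w=e_1$ and $v=e_m$. Here $g(b)\ge g(\Pi b)$ follows from the Jensen inequality. Hence $s^*=\{1,m\}$ and $\bmin\ge\ub$. Since $KL(P_m,P_0)=\pi\log2$ and $n\pi$ is at most a small multiple of $\log p$, the bound (\ref{fano}) is at least $1/2$.

\emph{4) Many normal predictors.} Let $\ub\le3c\sqrt{\log p/n}$ and $t=\ub/a\le1/2$. Under $P_m$ let $Z\sim N(w_m,I_p)$, where $w_m=\sqrt{1-t^2}\,e_1+te_m$. Then $\bs=aw_m$. Under $P_0$ let the mean be $\sqrt{1-t^2}\,e_1$. We have $KL(P_m,P_0)=t^2/2$, so (\ref{fano}) is again at least $1/2$.

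In all constructions (\ref{mom}) holds with $\sigma$ depending only on $q$. Up to the change of variables leading to (\ref{readout}), the risk is $\mu/2$-strongly convex within distance $r_0$ of its minimizer. That linear map and its inverse have norm at most $2$. Hence $W(b)\ge\mu\|b-\bs\|_2^2/16$ whenever $\|b-\bs\|_2\le r_0/2$, which gives (WM).
\end{proof}

\begin{remark}
Corollary \ref{cor:upper} and Theorem \ref{th:lower} identify $\Gamma_n$ as the selection threshold, up to a constant factor, in the range $\ub\le c/\sqrt k$. The predictors in constructions 2 and 4 are subgaussian, and the risk grows quadratically in all directions. So for losses affine near zero, the level $\sqrt{(k+\log p)/n}$ cannot be improved under the distributional assumptions of \citet{KM} either. For the logistic loss with $q>2$ we do not claim that the first term of $\Gamma_n$ is sharp.
\end{remark}

\section{Appendix}

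\begin{proof}[Proof of Lemma \ref{lem:gauss}]
(a) Let $G\sim N(0,1)$. The convex function $t\mapsto E\phi(t(1+G))$ has derivative $\phi'(0)<0$ at $0$. It tends to infinity as $t\to\infty$, because $\phi(z)\ge\max\{0,\phi'(0)z\}$. So it has a minimizer $a>0$. The Jensen inequality gives $f_w(b)\ge f_w((w^Tb)w)$, so $aw$ minimizes $f_w$.

The function $f_w(b)=E\phi(w^Tb+\|b\|_2G)$ is smooth for $b\ne0$. If $\varphi_b$ is the density of $b^TZ$, then
\[
h^TD^2f_w(b)h=\int E\big[(h^TZ)^2\,\big|\,b^TZ=z\big]\varphi_b(z)\,d\phi'(z).
\]
For $h\ne0$ the integrand is positive at every $z\ne0$. The measure $d\phi'$ is nonzero and has no atom at $0$. Hence the Hessian is positive definite. For $p=3$, continuity and rotation invariance give $\mu$ and $r_0$. For general $p$, the vectors $w,b,h$ lie in a three-dimensional subspace, on which $f_w$ coincides with its three-dimensional version. So the same constants work.

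(b) Minimize $f_w+g$ over the disc. If the minimizer $xw+yv$ is at distance $d$ from $aw$, then $\mu d^2/2\le3L\delta d$. So $d$ is at most half the radius, and by convexity the point minimizes $f_w+g$ on the whole plane. Neither $f_w$ nor $g$ increases under $\Pi$, so the point is a global minimizer. It is unique by (a).

Optimality in $y$ gives $\partial_yf_w(xw+yv)\ge|\phi'(0)|\delta$. This derivative vanishes at $y=0$ by symmetry. By (a) it increases in $y$ with slope at most $1/\mu$. Hence $y\ge\mu|\phi'(0)|\delta$.
\end{proof}

\end{document}
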